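# A SHORT CONVERGENCE PROOF FOR AN INEXACT LEVENBERG-MARQUARDT METHOD FOR SMOOTH REFORMULATIONS OF NONLINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Zhou, Alcantara and Chen proposed an inexact Levenberg-Marquardt method for the Nonlinear Complementarity Problem (NCP), built on NCP functions $\phi_{p,q}$ with $p>1$ and $q\ge1$. We derive its fast local convergence under their error bound condition from a single identity, without semismooth analysis. If $q>1$, or if the solution is nondegenerate, the convergence is superlinear for all admissible parameters. If in addition the NCP mapping has a locally Lipschitz derivative, the order is at least $\min\{p,2,1+\beta\}$, where $\beta$ is the regularization exponent. This contains their local theorems except in two ranges, where we show that the printed statements are false: quadratic convergence can fail for $1<p<2$, and superlinear convergence can fail for $q=1$ at a degenerate solution. We also give a short proof that every accumulation point is stationary.

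2020 *Mathematics Subject Classification.* 90C33, 65K05.

*Key words and phrases.* Nonlinear complementarity problem, NCP function, Levenberg-Marquardt method, local error bound, order of convergence.

## 1. Introduction

Given a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, the Nonlinear Complementarity Problem (NCP) asks for a pair $z=(x,y)\in\mathbb R^{2n}$ with

$$x\ge0,\quad y\ge0,\quad y=F(x),\quad x^Ty=0. \tag{1.1}$$

A solution is *nondegenerate* if $x_i+y_i>0$ for every $i$. We refer to [6] for theory and applications.

Many algorithms replace (1.1) by a system of equations. They use an *NCP function*, that is, a function on $\mathbb R^2$ whose zeros are the pairs with $a\ge0$, $b\ge0$ and $ab=0$. Tang, Zhou, Alcantara and Chen [11] considered the family

$$\phi_{p,q}(a,b)=\|(a,b)\|_p^q-\operatorname{sgn}(a+b)|a+b|^q,\qquad p>1,\ q\ge1. \tag{1.2}$$

The case $q=1$ is due to Chen and Pan [1], and $(p,q)=(2,1)$ gives the Fischer-Burmeister function. In [11], an inexact Levenberg-Marquardt method is applied to

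$$\mathrm H_{p,q}(z):=\big(F(x)-y,\ \phi_{p,q}(x_1,y_1),\dots,\phi_{p,q}(x_n,y_n)\big)=0, \tag{1.3}$$

with regularization parameter $\mu_k=\alpha\|\mathrm H_{p,q}(z^k)\|^\beta$. The main result [11, Theorems 5.5 and 5.6] asserts superlinear and quadratic convergence to a solution $z^*$ near which $\|\mathrm H_{p,q}(z)\|\ge\xi\|z-z^*\|$.

The proof in [11] establishes semismoothness, compares the step with the minimizer of an auxiliary least squares problem, bounds the step and the linearized residual separately, and linearizes again at the trial point. It adapts the approach of Yamashita and Fukushima [12] and Dan, Yamashita and Fukushima [3]; see also [7] and the survey [8]. That approach is designed for nonisolated solutions, where the inverse of the Levenberg-Marquardt matrix can be as large as $1/\mu_k$. Its recent version by Symoens, Rahimi and Ahookhosh [10] also bounds the step and the residual separately. It requires a Hölder continuous Jacobian and an inexactness level tied to $\mu_k$.

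In this paper, we show that all these steps can be omitted. The error bound of [11] measures the distance to a *point*. Differentiating it bounds the inverse of the Levenberg-Marquardt matrix independently of $\mu_k$, and one identity then gives all the rates. Both ingredients are classical. The link between such an error bound and injectivity of the derivative appears in Cibulka, Dontchev and Kruger [2, Proposition 1.2(iii)]. The identity is the usual one for Gauss-Newton type methods at regular solutions [4, Section 10.2]. The closest earlier result for the NCP is that of Facchinei and Kanzow [5], who analyze an inexact Levenberg-Marquardt type method with nonsingularity as a hypothesis. Our contribution is to reduce the theorem of [11] to these two facts and to correct its range of validity. No result from the cited works is assumed in our proofs.

Our main result, Theorem 5.2, assumes the error bound and that $q>1$ or $z^*$ is nondegenerate. It gives superlinear convergence for all parameters allowed by the method. It gives order at least $\min\{p,2,1+\beta\}$ when $F'$ is locally Lipschitz. The printed statements in [11] include two further cases: a quadratic rate for $1<p<2$, and a superlinear rate for $q=1$ at a degenerate solution. These cannot be proved, since we give a counterexample to each. Theorem 5.2 covers every other case, under weaker conditions on the parameters.

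Section 2 collects elementary facts about $\phi_{p,q}$, and Section 3 recalls the method. Sections 4 and 5, which are independent of each other, treat global and local convergence. The counterexamples are in Section 6, and Section 7 concludes.

We write $\phi=\phi_{p,q}$ and $\mathrm H=\mathrm H_{p,q}$, and $\mathrm J$ for the Jacobian of $\mathrm H$. Vectors are columns, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. All rates are Q-rates, so superlinear convergence means $\|z^{k+1}-z^*\|=o(\|z^k-z^*\|)$.

## 2. Properties of the function $\phi_{p,q}$

**Proposition 2.1.** *Let $p>1$ and $q\ge1$.*

(i) *$\phi$ is an NCP function.*

(ii) *$\phi$ is $C^1$ on $\mathbb R^2\setminus\{0\}$, with gradient bounded on bounded sets, and $\phi^2$ is $C^1$ on $\mathbb R^2$. If $q>1$, then $\phi$ is $C^1$ on $\mathbb R^2$ and $\nabla\phi(0,0)=0$.*

(iii) *On the half-plane $a+b>0$, the gradient $\nabla\phi$ is locally Hölder continuous with exponent $\min\{p-1,1\}$.*

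*Proof.* (i) The equation $\phi(a,b)=0$ is equivalent to $\|(a,b)\|_p=a+b$. This forces $a,b\ge0$, because the norm is at least $\max\{a,b\}$. For $a,b\ge0$, the equality $a^p+b^p=(a+b)^p$ holds exactly when $ab=0$.

(ii) The functions $|t|^p$ and $\operatorname{sgn}(t)|t|^q$ are $C^1$, so $\phi$ is $C^1$ off the origin. A function that is $C^1$ off the origin and positively homogeneous of degree $m$ has values $O(\|(a,b)\|^m)$ and gradient $O(\|(a,b)\|^{m-1})$. If $m>1$, it is therefore $C^1$ everywhere, with zero gradient at the origin. Apply this to $\phi$ and $\phi^2$, which have degrees $q$ and $2q$.

(iii) On this half-plane, $\phi$ is a $C^\infty$ function of the positive quantities $|a|^p+|b|^p$ and $a+b$. The derivative $p\operatorname{sgn}(t)|t|^{p-1}$ of $|t|^p$ is locally Hölder continuous with the stated exponent. $\square$

## 3. The inexact Levenberg-Marquardt method

By Proposition 2.1, the zeros of $\mathrm H$ are the solutions of (1.1), and the merit function $\psi:=\frac12\|\mathrm H\|^2$ is $C^1$. At an iterate $z^k$ we put

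$$\mathrm H_k:=\mathrm H(z^k),\qquad \mathrm J_k:=\mathrm J(z^k),\qquad g_k:=\nabla\psi(z^k)=\mathrm J_k^T\mathrm H_k.$$

If $q=1$ and some pair $(x_i^k,y_i^k)$ vanishes, any limit of gradients of $\phi$ may be used for $\nabla\phi(0,0)$ in $\mathrm J_k$. No result below depends on this choice.

**Algorithm 3.1** (*The method of* [11])

**Step 0:** Fix $\rho,\tau,\gamma,\delta,\sigma\in(0,1)$, $\alpha>0$, $\beta\in(0,2]$, a summable positive sequence $\{\eta_k\}$, a bounded positive sequence $\{\theta_k\}$ and $z^0\in\mathbb R^{2n}$. Put $k:=0$.

**Step 1:** Stop if $g_k=0$.

**Step 2:** With $\mu_k:=\alpha\|\mathrm H_k\|^\beta$, compute $d_k$ such that

$$(\mathrm J_k^T\mathrm J_k+\mu_kI)d_k=-\mathrm J_k^T\mathrm H_k+r_k, \tag{3.1}$$

$$\|r_k\|\le\min\{\rho\|g_k\|,\ \theta_k\psi(z^k)\}. \tag{3.2}$$

Put $\lambda_k:=1$ and skip Step 3 if

$$\|\mathrm H(z^k+d_k)\|\le\tau\|\mathrm H_k\|. \tag{3.3}$$

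**Step 3:** If $g_k^Td_k>-\gamma\|d_k\|^2$, replace $d_k$ by $-g_k$. Take for $\lambda_k$ the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with

$$\|\mathrm H(z^k+\lambda d_k)\|\le(1+\eta_k)\|\mathrm H_k\|-\sigma\|\lambda d_k\|^2. \tag{3.4}$$

**Step 4:** Put $z^{k+1}:=z^k+\lambda_kd_k$, increase $k$ by one and return to Step 1.

The rule (3.4) is the derivative-free line search of Li and Fukushima [9]. If $g_k\ne0$, then $\mathrm H_k\ne0$. Hence (3.1) is solvable with $r_k=0$, and (3.4) holds for all small $\lambda$. Thus every step can be carried out.

## 4. Global convergence

The next result is [11, Theorem 4.2]. As in that paper, we examine the last rejected trial step. Dividing by its length removes the need for a case analysis of the step sizes.

**Theorem 4.1.** *Let $z^*$ be an accumulation point of an infinite sequence generated by Algorithm* 3.1*. Then $\nabla\psi(z^*)=0$. In particular, $z^*$ solves* (1.1) *if $\mathrm J(z^*)$ exists and is nonsingular.*

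*Proof.* Put $h:=\|\mathrm H\|$ and $h_k:=h(z^k)$. Both (3.3) and (3.4) give $h_{k+1}\le(1+\eta_k)h_k$, so $h_k/\prod_{j<k}(1+\eta_j)$ is nonincreasing. The product converges, and hence so does $h_k$, necessarily to $h(z^*)$.

Suppose that $\nabla\psi(z^*)\ne0$. Then $h(z^*)>0$, and $h$ is $C^1$ near $z^*$ with $\nabla h=\nabla\psi/h$. Since $h_{k+1}/h_k\to1$, Step 3 is executed for all large $k$. Therefore $g_k^Td_k\le-\gamma\|d_k\|^2$ for these $k$, and

$$\sigma\|\lambda_kd_k\|^2\le(1+\eta_k)h_k-h_{k+1}\to0.$$

Now restrict $k$ to a subsequence along which $z^k\to z^*$. Either $d_k=-g_k$, or (3.1) and (3.2) give

$$(1-\rho)\|g_k\|\le\|\mathrm J_k^T\mathrm J_k+\mu_kI\|\,\|d_k\|.$$

The matrices are bounded, so $\|d_k\|\ge c$ for some $c>0$ and all large $k$. Thus $\lambda_k\to0$, and for large $k$ the trial step $s_k:=\lambda_kd_k/\delta$ was rejected. Since $s_k\to0$, the mean value theorem yields

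$$-\sigma\|s_k\|<\frac{h(z^k+s_k)-h_k}{\|s_k\|}=\frac{g_k^Td_k}{h_k\|d_k\|}+o(1)\le-\frac{\gamma c}{h_k}+o(1).$$

In the limit $0\le-\gamma c/h(z^*)$, a contradiction. The last assertion follows from $\nabla\psi=\mathrm J^T\mathrm H$. $\square$

## 5. Local superlinear/quadratic convergence

We use the same error bound condition as [11].

**Assumption 5.1.** $\mathrm H(z^*)=0$, and there is $\xi>0$ such that $\|\mathrm H(z)\|\ge\xi\|z-z^*\|$ for all $z$ near $z^*=(x^*,y^*)$.

**Theorem 5.2.** *Let Assumption* 5.1 *hold, and suppose that $q>1$ or that $z^*$ is nondegenerate. Then there is a ball $U$ centered at $z^*$ such that every infinite sequence $\{z^k\}$ generated by Algorithm* 3.1 *that enters $U$ has the following properties.*

(i) *From then on every step satisfies* (3.3)*, and $z^k\to z^*$ superlinearly.*

(ii) *If $F'$ is Lipschitz continuous near $x^*$, then*

$$\|z^{k+1}-z^*\|=O\big(\|z^k-z^*\|^{\min\{p,\,2,\,1+\beta\}}\big).$$

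*In particular, the convergence is then quadratic if $p\ge2$ and $\beta\ge1$.*

*Proof.* By Proposition 2.1(ii), $\mathrm H$ is $C^1$ near $z^*$. For every $v\in\mathbb R^{2n}$,

$$\|\mathrm J(z^*)v\|=\lim_{t\downarrow0}\frac{\|\mathrm H(z^*+tv)\|}{t}\ge\xi\|v\|. \tag{5.1}$$

For $z^k$ near $z^*$ we thus have $\|\mathrm J_kv\|\ge\frac\xi2\|v\|$, and so $\|(\mathrm J_k^T\mathrm J_k+\mu_kI)^{-1}\|\le4/\xi^2$.

Let $d_k$ be the direction from Step 2, and put $e_k:=z^k-z^*$ and

$$w_k:=\mathrm J_ke_k-\mathrm H_k=\int_0^1\big[\mathrm J(z^k)-\mathrm J(z^*+te_k)\big]e_k\,dt. \tag{5.2}$$

Adding $(\mathrm J_k^T\mathrm J_k+\mu_kI)e_k$ to both sides of (3.1) gives

$$(\mathrm J_k^T\mathrm J_k+\mu_kI)(e_k+d_k)=\mathrm J_k^Tw_k+\mu_ke_k+r_k. \tag{5.3}$$

The following estimates hold as $e_k\to0$, uniformly in $k$ and in the choice of $r_k$. Continuity of $\mathrm J$ gives $\|w_k\|=o(\|e_k\|)$. Since $\|\mathrm H_k\|=O(\|e_k\|)$, we have $\mu_k=O(\|e_k\|^\beta)$ and, by (3.2), $\|r_k\|=O(\|e_k\|^2)$. Hence

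$$\|e_k+d_k\|=O\big(\|w_k\|+\|e_k\|^{1+\beta}+\|e_k\|^2\big)=o(\|e_k\|). \tag{5.4}$$

By Assumption 5.1, it follows that $\|\mathrm H(z^k+d_k)\|=O(\|e_k+d_k\|)=o(\|\mathrm H_k\|)$. So if $z^k$ lies in a sufficiently small ball $U$, then (3.3) holds, $e_{k+1}=e_k+d_k$ and $\|e_{k+1}\|\le\frac12\|e_k\|$. Induction and (5.4) prove (i).

For (ii), note that $z^*$ is nondegenerate also when $q>1$. Otherwise the square matrix $\mathrm J(z^*)$ would have a zero row by Proposition 2.1(ii), contrary to (5.1). By Proposition 2.1(iii), $\mathrm J$ is therefore Hölder continuous near $z^*$ with exponent $\min\{p-1,1\}$. Now (5.2) gives $\|w_k\|=O(\|e_k\|^{\min\{p,2\}})$, and (5.4) proves (ii). $\square$

We compare Theorem 5.2 with [11] in the following remarks.

(a) In [11], convergence of $\{z^k\}$ to $z^*$ is assumed. Every such sequence enters $U$.

(b) The superlinear rate in [11, Theorem 5.5] requires $\beta<1$, or $\beta=1$ and $\theta_k\to0$. Part (i) allows every $\beta\in(0,2]$ and every bounded $\{\theta_k\}$.

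(c) The quadratic rate in [11, Theorem 5.6] requires a locally Lipschitz $F'$, $q\ge2$, $\beta=2$ and $\theta_k=O(\|\mathrm H_k\|^2)$. For $p\ge2$, part (ii) relaxes the last three conditions to $q>1$, $\beta\ge1$ and bounded $\{\theta_k\}$. This includes the choice $p=q=2$, $\beta=1$ used in the NCP experiments of [11].

(d) When $\mathrm H$ is differentiable at a solution $z^*$, Assumption 5.1 is equivalent to nonsingularity of $\mathrm J(z^*)$. One direction is (5.1), and the other follows from the first-order expansion of $\mathrm H$. The function $|z|$, used in [11] to separate the two conditions, is not differentiable at its zero.

## 6. Counterexamples

This section plays no part in the proof above. It shows that the two cases of [11, Theorems 5.5 and 5.6] outside Theorem 5.2 are false. In both examples $n=1$, and we write $z^k=(x_k,y_k)$.

### 6.1. The quadratic rate for $1<p<2$

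**Proposition 6.1.** *Let $1<p<2$, $q\ge1$, $\beta\in[1,2]$ and $F\equiv1$. Then $z^*=(0,1)$ satisfies Assumption* 5.1*. If $z^0=(x_0,1)$ with $|x_0|>0$ sufficiently small, then every run of Algorithm* 3.1 *is infinite, converges to $z^*$ and satisfies*

$$\lim_{k\to\infty}\frac{\|z^{k+1}-z^*\|}{\|z^k-z^*\|^p}=1-\frac1p.$$

*In particular, the convergence is not quadratic.*

*Proof.* Differentiating (1.2) near $z^*$ gives

$$\mathrm J(z)=\begin{bmatrix}0&-1\\-q+q\operatorname{sgn}(x)|x|^{p-1}&0\end{bmatrix}+O(\|z-z^*\|).$$

Thus $\mathrm J(z^*)$ is nonsingular, so Assumption 5.1 holds. As $z^*$ is nondegenerate, the estimates in the proof of Theorem 5.2 apply. By (5.2),

$$w_k=\big(0,\ q(1-\tfrac1p)|x_k|^p\big)+O(\|e_k\|^2). \tag{6.1}$$

As $e_k\to0$, we have $\mu_ke_k+r_k=O(\|e_k\|^2)$ and $(\mathrm J_k^T\mathrm J_k+\mu_kI)^{-1}\mathrm J_k^T\to\mathrm J(z^*)^{-1}$. Since $p<2$, identity (5.3) yields

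$$e_{k+1}=\big(-(1-\tfrac1p)|x_k|^p,\ 0\big)+o(\|e_k\|^p). \tag{6.2}$$

For small $\varepsilon>0$, the iteration therefore maps the set $\{0<|x|\le\varepsilon,\ |y-1|\le|x|\}\subset U$ into itself. On this set $\mathrm J$ is nonsingular and $\mathrm H\ne0$, so the algorithm never stops, and $z^k\to z^*$ by Theorem 5.2. Finally, (6.2) gives first $|x_k|/\|e_k\|\to1$ and then the stated limit. $\square$

With $q\ge2$, $\beta=2$, $r_k=0$ and $\theta_k=\|\mathrm H_k\|^2$, this example meets all hypotheses of [11, Theorem 5.6]. The proof of that theorem relies on strong semismoothness of $\phi$ [11, Proposition 2.5], which would give $w_k=O(\|e_k\|^2)$. Formula (6.1) shows that this property fails at $(0,1)$ when $1<p<2$.

### 6.2. The superlinear rate for $q=1$ at a degenerate solution

Theorem 5.5 of [11] is stated for $q\ge1$, but its proof uses continuity of $\mathrm J$ at $z^*$. Without this continuity the conclusion can fail, even if $\mathrm H$ is differentiable at every iterate and all linear systems are solved exactly.

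**Proposition 6.2.** *Let $q=1$, $p>1$, $\alpha>0$, $\beta\in(0,2]$ and $\tau\in[1/7,1)$. There are a function $F\in C^1(\mathbb R)$ for which $z^*=0$ satisfies Assumption* 5.1*, and an infinite run of Algorithm* 3.1 *with $r_k=0$ and $z^k\ne0$ for all $k$, such that*

$$z^k\to0\qquad\text{and}\qquad \frac{\|z^{2j+1}\|}{\|z^{2j}\|}\to\frac1{\sqrt5}.$$

*Proof.* We construct the iterates first and $F$ afterwards. Put

$$G(z):=(-2x-y,\ \phi(x,y)),\qquad \mu(z):=\alpha\|G(z)\|^\beta,\qquad E:=\operatorname{diag}(1,0).$$

The mapping $G$ is positively homogeneous of degree one and vanishes only at $0$. In particular, $G'(z)z=G(z)$ and $G'(sz)=G'(z)$ for $z\ne0$ and $s>0$.

Suppose that, at a point $z=(x,y)\ne0$ and for some $c\in\mathbb R$,

$$F(x)=-2x,\qquad F'(x)=-2-c\mu(z). \tag{6.3}$$

Then $\mathrm H(z)=G(z)$ and $\mathrm J(z)=A:=G'(z)-c\mu(z)E$, so that $Az-\mathrm H(z)=-c\mu(z)Ez$. By the purely algebraic identity (5.3), an exact full step leads from $z$ to

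$$T(z,c):=\mu(z)\big(A^TA+\mu(z)I\big)^{-1}\big(z-cA^TEz\big).$$

Let $v:=(-1,0)$ and $u:=(-1,2)$. Then $G(v)=(2,2)$ and $G(u)=(0,\kappa)$, where $\kappa:=\|u\|_p-1\in(1,2)$.

*A slow step from the negative $x$-axis.* Both rows of $G'(v)$ equal $(-2,-1)$, so its kernel is spanned by $u$. As $\mu\downarrow0$, the matrix $\mu(G'(v)^TG'(v)+\mu I)^{-1}$ tends to the orthogonal projector onto this kernel. Hence, as $s\downarrow0$,

$$z(s):=T(sv,0)=\frac s5\,(u+o(1)),\qquad \frac{\|G(z(s))\|}{\|G(sv)\|}\to\frac{\kappa}{10\sqrt2}<\frac17. \tag{6.4}$$

*A fast step back to the axis.* Let $B:=G'(u)$, and let $(a,b)$ be its second row, so that $a=-1-\|u\|_p^{1-p}<0$. Since $Bu=(0,\kappa)$ and $Bv=(2,-a)$ are linearly independent, $B$ is nonsingular. As $s\downarrow0$, uniformly for bounded $c$,

$$\frac{5\,T(z(s),c)}{s\,\mu(z(s))}\to L(c):=B^{-1}\big(B^{-T}u+(c,0)\big).$$

The second coordinate of $B^{-T}u$ is $u^TB^{-1}(0,1)=u^Tu/\kappa=5/\kappa$. So $L$ is an affine parametrization of the line $ax+by=5/\kappa$. Because $a<0$, this line crosses the negative $x$-axis transversally.

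Choose a compact interval $C$ on which the first coordinate of $L$ is negative, and at whose endpoints the second coordinate has opposite signs. By the intermediate value theorem, for every small $s$ there is $c(s)\in C$ with

$$T(z(s),c(s))=s'v,\qquad 0<s'=O(s^{1+\beta}). \tag{6.5}$$

Start from $z^0=s_0v$ with $s_0>0$ small, and alternate the steps (6.4) and (6.5). We obtain a sequence $z^{k+1}=T(z^k,c_k)\to0$ with $\{c_k\}$ bounded and

$$x_k<0,\qquad |x_{k+1}|\le\tfrac14|x_k|,\qquad \|G(z^{k+1})\|\le\tau\|G(z^k)\|. \tag{6.6}$$

By (6.4), $\|z^{2j+1}\|/\|z^{2j}\|\to\|u\|/5=1/\sqrt5$.

*Construction of $F$.* Take $\chi\in C^1(\mathbb R)$ supported in $[\frac12,\frac32]$, with $\chi(1)=0$ and $\chi'(1)=1$. Define

$$F(x):=-2x-\sum_{k\ge0}c_k\,\mu(z^k)\,x_k\,\chi(x/x_k).$$

By (6.6), the summands have disjoint supports, none containing $0$. The summands and their derivatives tend to zero uniformly as $k\to\infty$. Thus $F$ is $C^1$, with $F(0)=0$ and $F'(0)=-2$. Consequently $\mathrm H(z)=G(z)+o(\|z\|)$, and Assumption 5.1 follows from $\min_{\|z\|=1}\|G(z)\|>0$.

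Finally, (6.3) holds at each $z^k$ with $c=c_k$, so the exact direction in Step 2 is $z^{k+1}-z^k$. It is nonzero, whence $g_k\ne0$, and it satisfies (3.3) by (6.6). Therefore $\{z^k\}$ is a run of Algorithm 3.1. $\square$

## 7. Conclusions

When $q>1$ or the solution is nondegenerate, the local convergence of Algorithm 3.1 under Assumption 5.1 follows from inequality (5.1) and identity (5.3). They give a superlinear rate for all admissible parameters, and order at least $\min\{p,2,1+\beta\}$ when $F'$ is locally Lipschitz. Proposition 6.1 shows that the exponent $p$ in this bound cannot be improved for $p<2$ and $\beta\ge1$. Proposition 6.2 shows that nondegeneracy cannot simply be dropped for $q=1$. The argument depends on the error bound being taken with respect to a single point. It does not apply to nonisolated solutions, for which we refer to [3, 7, 8, 10, 12].

## References

[1] J. S. Chen and S. H. Pan, *A family of NCP functions and a descent method for the nonlinear complementarity problem*, Comput. Optim. Appl. **40** (2008), 389–404.

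[2] R. Cibulka, A. L. Dontchev and A. Y. Kruger, *Strong metric subregularity of mappings in variational analysis and optimization*, J. Math. Anal. Appl. **457** (2018), 1247–1282; arXiv:1701.02078.

[3] H. Dan, N. Yamashita and M. Fukushima, *Convergence properties of the inexact Levenberg-Marquardt method under local error bound conditions*, Optim. Methods Softw. **17** (2002), 605–626.

[4] J. E. Dennis and R. B. Schnabel, *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*, Prentice-Hall, Englewood Cliffs, 1983.

[5] F. Facchinei and C. Kanzow, *A nonsmooth inexact Newton method for the solution of large-scale nonlinear complementarity problems*, Math. Program. **76** (1997), 493–512.

[6] F. Facchinei and J. S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems, Vols. I and II*, Springer, New York, 2003.

[7] J. Y. Fan and Y. X. Yuan, *On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption*, Computing **74** (2005), 23–39.

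[8] A. Fischer, A. F. Izmailov and M. V. Solodov, *The Levenberg-Marquardt method: an overview of modern convergence theories and more*, Comput. Optim. Appl. **89** (2024), 33–67.

[9] D. H. Li and M. Fukushima, *A derivative-free line search and global convergence of Broyden-like method for nonlinear equations*, Optim. Methods Softw. **13** (2000), 181–201.

[10] B. Symoens, M. Rahimi and M. Ahookhosh, *Inexact Levenberg-Marquardt methods under Hölder metric subregularity*, preprint, 2025, arXiv:2507.16461.

[11] J. Tang, J. Zhou, J. H. Alcantara and J. S. Chen, *A family of smooth NCP functions and an inexact Levenberg-Marquardt method for nonlinear complementarity problems*, J. Nonlinear Convex Anal. **24** (2023), 2361–2385.

[12] N. Yamashita and M. Fukushima, *On the rate of convergence of the Levenberg-Marquardt method*, Computing Suppl. **15** (2001), 239–249.
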